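# Reweighting at every Jacobi sweep: a sharp local comparison with all other schedules

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Full Alternate Jacobi Method (FAJM) minimizes an edge-preserving energy by recomputing all its weights after every Jacobi sweep. We ask how many sweeps can be saved by skipping some of these updates. The analysis is local, near a nondegenerate minimum at which the Jacobi iteration is stable. If some schedule of updates multiplies the worst-case error in the energy norm by at most δ in k sweeps, then FAJM does so in ⌈Γ(δ)k⌉ sweeps, where

$$\Gamma(\delta)=\frac{1+\delta}{2(1-\delta)}\,\ln\frac1\delta .$$

This constant is the best possible for every δ in (0,1). It is approached on specially constructed image restoration problems, with the Cauchy or Geman–McClure estimator, by holding one weight at a time. FAJM is thus within about 4% of the best schedule for halving the error, yet its asymptotic speed can be exceeded by an arbitrarily large factor.

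**Key-words:** robust cost functions, alternate minimization, reweighting schedules

## 1 Introduction

Robust energies for image reconstruction are commonly minimized in half-quadratic form [2, 5]. Each pair of neighboring pixels carries a weight, and the algorithm alternates between computing the weights and relaxing a weighted least squares problem. Iteratively reweighted least squares (IRLS) performs several relaxation sweeps between two computations of the weights.

While deriving a processor array for such energies, Mémin and Risset [8] noticed that a cell which contains a weight circuit may as well use it at every clock cycle. This led them to FAJM. On their benchmarks it needed, on average, about four to six times fewer sweeps than IRLS. Their design rule raises a question: if fresh weights cost nothing, is it always best to use them?

Earlier work treats fixed iterations, or convergence alone. Local rates of half-quadratic algorithms are studied in [1, 11], and those of Newton–SOR methods with a given number of inner steps in [13]. IRLS with inexact inner solves is analysed in [3], while recent global results such as [7, 14] assume exact solves. For the related EM algorithm, Neal and Hinton [10] justify partial updates of the auxiliary variables by a descent argument. The closest result that we know is Meng's example [9], in which additional E-steps slow down the ECM algorithm. We know of no earlier determination of how large such an effect can be.

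The purpose of this paper is to determine it exactly for FAJM, near a minimum. The competing schedule may treat each edge separately and may depend on the data.

The outline is the following. Section 2 defines schedules and states the results. Section 3 constructs the extremal problems. The upper bounds are proved in the appendix.

## 2 Reweighting schedules

### 2.1 Half-quadratic minimization

Let w be a field of scalars or vectors on a rectangular grid with the 4-neighborhood system. For an edge e = ⟨s,r⟩, write $\nabla_e w=w_s-w_r$. The energy is

$$H(w)=\|f-\kappa w\|^2+\alpha\sum_e\phi(\|\nabla_e w\|^2),\tag{1}$$

where κ is linear, α > 0, and φ is smooth on [0,∞), with φ′(0) = 1, φ′ > 0 and φ″ ≤ 0. A jump of size u has weight β(u) = φ′(u²). The Cauchy weight is $(1+u^2/\sigma^2)^{-1}$, and the Geman–McClure weight is its square.

Given weights $\beta_e$, let $A_\beta=\kappa^T\kappa+\alpha\sum_e\beta_e\nabla_e^T\nabla_e$, and let $D_\beta$ be its block diagonal part. Two operations are available:

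- a *sweep*, $w\leftarrow w+D_\beta^{-1}(\kappa^Tf-A_\beta w)$;
- a *refresh* of an edge e, $\beta_e\leftarrow\beta(\|\nabla_e w\|)$.

Let w\* be a stationary point of H, and let A and D be the above matrices for the weights of w\*. Half the Hessian of H at w\* is

$$B=A-N,\qquad N=\sum_eN_e,\qquad N_e=v_ev_e^T,$$

where $v_e=\big(-2\alpha\phi''(\|\nabla_ew^*\|^2)\big)^{1/2}\,\nabla_e^T\nabla_ew^*$.

We call w\* a *regular minimum* if B and 2D − A are positive definite. The second condition says that the Jacobi iteration with these weights converges.

We call κ *pixelwise* if $\kappa^T\kappa$ is block diagonal. This covers both applications of [8], namely restoration (κ = I) and optical flow. In this case, changing signs on one color of the checkerboard conjugates A to 2D − A. Every minimum with a positive definite Hessian is then regular.

In *normalized coordinates* the error is $x=D^{1/2}(w-w^*)$, and D becomes I. We keep the same names for the transformed matrices, so that $0\prec B\preceq A\prec 2I$.

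### 2.2 Definition of a schedule

A *schedule* 𝒮 of length k is a sequence of edge sets $E_1,\dots,E_{k-1}$. All weights are first computed from $w^0$. Then k sweeps are performed, and the edges of $E_i$ are refreshed after the i-th sweep. FAJM refreshes every edge each time. In an *IRLS schedule*, each $E_i$ is either empty or full.

The *error factor* of 𝒮 at a regular minimum is

$$R(\mathcal S)=\limsup_{w^0\to w^*}\left(\frac{H(w^k)-H(w^*)}{H(w^0)-H(w^*)}\right)^{1/2}.$$

It is the operator norm of the derivative of $w^0\mapsto w^k$ at w\*, for the energy norm $\|x\|_B=(x^TBx)^{1/2}$.

Let $\tau_e(i)\le i$ be the last time at which the weight of e was computed. The residual vanishes at w\*, so the derivative of $D_\beta^{-1}$ plays no role. In normalized coordinates the linearized iteration is

$$x_{i+1}=x_i-Bx_i-\sum_eN_e\,(x_i-x_{\tau_e(i)}).\tag{2}$$

Put $P_m(a)=\sum_{i<m}(1-a)^i$. Suppose that the weights of a set E are held for m sweeps, while the others are always refreshed. Then (2) gives

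$$x_m=\Big[I-P_m\Big(B+\sum_{e\in E}N_e\Big)B\Big]x_0.\tag{3}$$

In particular, k sweeps of FAJM have error factor $\lambda^k$, where λ < 1 is the spectral radius of I − B. We write $\lambda_J$ for the spectral radius of the Jacobi matrix J = I − A.

### 2.3 Comparative study

Against classical IRLS with a fixed inner loop, the rule of [8] is right.

**Proposition 1.** *Let κ be pixelwise and w\* a regular minimum. Then λ ≥ λ_J, and λ is an eigenvalue of I − B. The derivative of an IRLS step with m inner sweeps has spectral radius at least $\lambda^m$.*

General schedules obey a weaker bound. Set

$$\chi(t)=\frac{1-t}{1+t},\qquad\text{so that}\qquad \Gamma(\delta)=\frac{\ln(1/\delta)}{2\chi(\delta)}.$$

**Theorem 1.** *At a regular minimum, every schedule 𝒮 of length k satisfies R(𝒮) ≤ 1 and*

$$\chi(R(\mathcal S))\le k\,\chi(\lambda).\tag{4}$$

*Consequently, if R(𝒮) ≤ δ with 0 < δ < 1, then FAJM has error factor at most δ after ⌈Γ(δ)k⌉ sweeps.*

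*If moreover κ is pixelwise and no weight is computed more than k/m times, where m ≥ 1, then*

$$\chi(R(\mathcal S))\le\frac{k\,(1-\lambda)}{1+\lambda+(m-1)(\lambda-\lambda_J)}.\tag{5}$$

| δ | 1/2 | 10⁻¹ | 10⁻² | 10⁻⁶ |
|---|---|---|---|---|
| Γ(δ) | 1.04 | 1.41 | 2.35 | 6.91 |

The proof of (4) uses the same initial direction for all schedules, and there are finitely many schedules of length k. The bound therefore also covers rules which choose the $E_i$ from the iterates, such as an inner stopping test. Inequality (5) quantifies the cost of long inner loops: when λ > λ_J, the lower bound on k grows linearly with their mean length m.

One might expect that (4) could be improved to $R(\mathcal S)\ge\lambda^k$. In fact the constant Γ(δ) cannot be lowered.

**Theorem 2.** *Take scalar fields and the Cauchy or Geman–McClure estimator. Let 0 < δ < 1 and T > 2χ(δ). There are energies (1), regular minima with λ arbitrarily close to 1, and schedules 𝒮 of length k such that*

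$$R(\mathcal S)<\delta,\qquad k<\frac{T}{1-\lambda}.\tag{6}$$

*This holds in each of the following settings.*

*(a) κ = I, with any fixed α > 8 (Cauchy) or α > 4 (Geman–McClure). At each sweep, at most one weight is out of date.*

*(b) Any fixed α > 0, with a suitably chosen invertible κ. The schedule is an IRLS schedule.*

On these problems FAJM needs $(1+o(1))\ln(1/\delta)/(1-\lambda)$ sweeps, so the ratio approaches Γ(δ) as T decreases to 2χ(δ). Part (a) includes the value α = 10 used in [8].

**Corollary 1.** *In either setting, for every γ > 0 there are an energy, a regular minimum and a periodic schedule whose local convergence factor per sweep is less than $\lambda^\gamma$.*

Indeed, take T = 2 and ln(1/δ) > 2γ, and repeat the schedule. Then $\delta^{1/k}<\delta^{(1-\lambda)/2}<\lambda^\gamma$ for λ close to 1.

## 3 Derivation of extremal schedules

This section proves Theorem 2. Schedules are concatenated with a full refresh between them, so their derivatives multiply.

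### 3.1 Methodology

Holding a weight stiffens its edge, and this can tie the slowest mode to a faster one. During the first half of the run, the slow mode stores energy in the fast one. During the second half the coupling has the opposite sign, and the energy is given back. The slow mode then moves at constant speed instead of slowing down exponentially. The next lemma describes this in the plane.

**Lemma 1.** *Let T > 2χ(δ). There are $t_1,\dots,t_n>0$ and nonzero reals $a_1,\dots,a_n$ with the following property. Let $\Lambda=\mathrm{diag}(1,\zeta^{-2})$, and let $\ell_j\in\mathbb R^2$ be unit vectors of slope $\zeta(a_j+o(1))$ as ζ → 0⁺. For all small ζ, we have $\zeta+\sum_j t_j<T$, and*

$$\Psi=e^{-t_n\ell_n\ell_n^T\Lambda}\cdots e^{-t_1\ell_1\ell_1^T\Lambda}\,e^{-\zeta\Lambda}\tag{7}$$

*has operator norm less than δ for $\|\cdot\|_\Lambda$.*

*Proof.* Choose 0 < δ′ < δ with 2χ(δ′) < T, and put b = (1+δ′)/2. Consider the system $\dot y=-gg^Ty$, with control g = (1, a(t)). On the half circle

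$$y=(b,0)+(1-b)(\cos\theta,\sin\theta),\qquad0<\theta<\pi,$$

take a = −cot θ. Then g is tangent to the circle and $g^Ty=b$. The half circle is therefore a trajectory, with $\dot y_1=-b$. It leads from (1,0) to (δ′,0) in time (1−δ′)/b = 2χ(δ′).

Remove short arcs at both ends. On the remaining interval, approximate a(t) uniformly by a step function with nonzero values $a_j$ and durations $t_j$. The flow is a Euclidean contraction, so moving the initial point back to (1,0) changes the final point arbitrarily little. With $g_j=(1,a_j)$, we obtain $\sum_j t_j<T$ and

$$\big\|e^{-t_ng_ng_n^T}\cdots e^{-t_1g_1g_1^T}(1,0)^T\big\|<\delta.$$

Now conjugate (7) by $\Lambda^{1/2}$. As ζ → 0 we have $\Lambda^{1/2}\ell_j\to\pm g_j$ and $e^{-\zeta\Lambda}\to\mathrm{diag}(1,0)$, which gives the claim. ∎

It remains to embed (7) in an energy. For scalar fields, define the *stiffness* $c(u)=(u\beta(u))'$. In pixel coordinates, with $u_e=\nabla_ew^*$,

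$$B=\kappa^T\kappa+\alpha\sum_ec(u_e)\nabla_e^T\nabla_e,\qquad N_e=\alpha\big(\beta(u_e)-c(u_e)\big)\nabla_e^T\nabla_e .$$

With t = u²/σ², the stiffness is (1−t)/(1+t)² for Cauchy and (1−3t)/(1+t)³ for Geman–McClure. It decreases strictly from 1 to its minimum, respectively −1/8 and −1/4, and then tends to 0 from below. It vanishes at the inflection point u\*. An edge with jump u\* thus contributes nothing to B, although its $N_e$ is nonzero.

Two remarks will be used.

- If κ is invertible, any field w\* is stationary for a suitable f. We may therefore prescribe w\*.
- An edge whose jump tends to infinity disappears from A, D, B and N. For a fixed schedule, regularity and (6) are open conditions on the matrices. It suffices to prove them with such edges deleted, and to take the jumps large but finite at the end.

### 3.2 Image restoration

**The image.** Take a grid with rows 1,…,5 and columns 0,…,2n−1. Prescribe w\* as follows.

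- Row 1 has value 0 and row 5 has value u\*, except in column 0. These two exceptional values are free, and they control the stiffness of the first edge of each row.
- In column 2j−1, rows 2, 3, 4 form a *tooth*. Its values are $(U_j,U_j,0)$ or $(U_j,2U_j,0)$, with $U_j$ large.
- The remaining pixels have values Z, 2Z, 3Z,…, with Z → ∞. In the limit they are isolated, and their errors vanish after one sweep.

Let $e_j$ be the edge from the tip of tooth j to row 5. Its jump is u\*. Apart from the isolated pixels, B therefore has two blocks: row 5, and the comb formed by row 1 and the teeth.

**Two null vectors.** Consider either block. Let ∇₀ be the difference across its first edge, and let B° be the block when this edge has stiffness zero. For large $U_j$, B° is positive definite. The block remains so as long as the stiffness of the first edge exceeds

$$c_0=-\big(\alpha\,\nabla_0(B^\circ)^{-1}\nabla_0^T\big)^{-1}.$$

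At $c_0$ it is positive semidefinite, with kernel spanned by $(B^\circ)^{-1}\nabla_0^T$. The pixel of column 0 is isolated in B°, with diagonal entry 1. Hence $-1/\alpha\le c_0<0$, and the hypothesis on α makes this stiffness attainable. We choose the jump in the interval where c decreases.

Set both first edges to their critical stiffness. Let $X_1$ (comb) and $X_2$ (row 5) be the null vectors, of unit D-norm. If Δ is the Laplacian of a path, $(I+\alpha\Delta)^{-1}$ has positive entries. We may thus take $X_2>0$ in columns ≥ 1. Likewise, as all $U_j\to\infty$, $X_1$ tends to a vector which is positive on row 1 in columns ≥ 1.

**The slopes.** Let $c_1,c_2,c_3$ be the stiffnesses along a tooth, starting from row 1. Solving $BX_1=0$ on its three pixels gives

$$X_1(4,2j-1)=\frac{\alpha^3c_1c_2c_3}{\det B_{\rm tooth}}\;X_1(1,2j-1),$$

where $B_{\rm tooth}$ is the corresponding 3×3 principal submatrix. Its determinant has a positive limit as $U_j\to\infty$. The product $c_1c_2c_3$ is $c(U_j)^2>0$ for the first type of tooth, and $c(U_j)^2c(2U_j)<0$ for the second. The factor above therefore takes every small nonzero value, with $U_j\to\infty$ as this value tends to 0.

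We can consequently choose the teeth so that

$$\pi_j:=\frac{X_1(4,2j-1)}{X_2(5,2j-1)}=\zeta\,(a_j+o(1)).$$

The kernel of $B+N_{e_j}$ consists of the null vectors of B having no difference across $e_j$. It is spanned by

$$\ell_j=(X_1+\pi_jX_2)\big/\sqrt{1+\pi_j^2}.$$

Fix ζ < 1 small enough for Lemma 1.

**The schedule.** Raise the two critical stiffnesses slightly, so that the lowest eigenvalues of $D^{-1}B$ on the comb and on row 5 become ε and ε/ζ². This is possible by continuity, and the minimum is now regular. Pass to normalized coordinates, and let Π be the spectral projection on these two eigenvectors. As ε → 0 they tend to $X_1$ and $X_2$, while the other eigenvalues stay in a compact subset of (0,2). Thus λ = 1 − ε for small ε.

The schedule begins with ⌊ζ/ε⌋ sweeps of FAJM. Then, for j = 1,…,n:

1. hold the weight of $e_j$ for $k_j=\lfloor t_j/\varepsilon\rfloor$ sweeps, refreshing all the others;
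2. run $\lceil\varepsilon^{-1/2}\rceil$ sweeps of FAJM.

Its length is $(\zeta+\sum_j t_j+o(1))/\varepsilon$.

In the energy norm, each factor is a contraction by Theorem 1. Step 2 equals Π + o(1). The initial phase tends to $e^{-\zeta\Lambda}$ on the range of Π and to 0 on its complement. It is therefore enough to compute step 1 compressed to the range of Π.

Let $\ell^\varepsilon\to\ell_j$ be the unit vector in this range which is orthogonal to $v_{e_j}$. Then $(B+N_{e_j})\ell^\varepsilon=B\ell^\varepsilon=O(\varepsilon)$. Its Rayleigh quotient is ε(h+o(1)), where $h=\ell_j^T\Lambda\ell_j$.

All eigenvalues of $B+N_{e_j}$ but the lowest are bounded away from 0, and all are less than 2. The components of $\ell^\varepsilon$ on the higher eigenvectors are thus O(ε), and the lowest eigenvalue is ε(h+o(1)). It follows that

$$\varepsilon P_{k_j}(B+N_{e_j})\longrightarrow\frac{1-e^{-t_jh}}{h}\,\ell_j\ell_j^T .$$

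On the range of Π we have B = εΛ. By (3), the compression of step 1 tends to

$$I-\frac{1-e^{-t_jh}}{h}\,\ell_j\ell_j^T\Lambda=e^{-t_j\ell_j\ell_j^T\Lambda}.$$

Hence $R(\mathcal S)\to\|\Psi\|_\Lambda<\delta$, which proves (a). ∎

### 3.3 Iteratively reweighted least squares

Now all weights must be refreshed together, so the direction $\ell_j$ has to be selected by the lengths of the inner loops. We do this with widely separated scales, in the spirit of the construction of Kopecká and Müller [6] for products of projections.

**The matrices.** Fix ζ < 1 and $\ell_j$ as in Lemma 1. Write $\mathbb R^{n+2}=V\oplus V^\perp$ with $V=\mathbb R^2$, and let $\omega_j\in V$ be a unit vector orthogonal to $\ell_j$.

Let q ≥ 2 be an integer. Since $\sum_j q^{-2j}<1$, there are orthonormal vectors $\xi_1,\dots,\xi_n$ whose projections on V are $q^{-j}\omega_j$. Put

$$\nu_j=q^{4(n+1-j)},\qquad m_j=q^{2j+1}\nu_j .$$

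Let A have eigenvalue $1/\nu_j$ on $\xi_j$, and eigenvalue $1/(qm_1)$ on the orthogonal complement of the $\xi_j$. For L ≥ 1 and small ε, set

$$B_1=\Lambda\oplus LI,\qquad B=\varepsilon B_1,\qquad N=A-B\succ0.$$

Then λ = 1 − ε.

**The schedule.** Begin with ⌊ζ/ε⌋ sweeps of FAJM. Stage j repeats the following block $\lfloor t_j/(\varepsilon(m_j+\nu_j))\rfloor$ times: one IRLS step with $m_j$ inner sweeps, then $\nu_j$ sweeps of FAJM. The total length is less than T/ε.

By (3), the block has derivative $I-\varepsilon(P_{m_j}(A)+\nu_jI)B_1+O(\varepsilon^2)$. As ε → 0, stage j therefore tends to $e^{-t_jM_j^{-1}B_1}$, where

$$M_j=I+\mu_j(A),\qquad\mu_j(a)=\frac{m_j-P_{m_j}(a)}{P_{m_j}(a)+\nu_j}.$$

For 0 < a < 1 we have $m/(1+ma)\le P_m(a)\le\min(m,1/a)$. Hence

$$0\le\mu_j(a)\le m_j\min(a,1/\nu_j),\qquad\mu_j(1/\nu_j)\ge\tfrac12(q^{2j+1}-1).$$

The compression of $M_j$ to V is

$$M_j^V=I+\sum_iq^{-2i}\mu_j(1/\nu_i)\,\omega_i\omega_i^T+O(1/q).$$

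For i ≠ j the coefficient is at most $q^{1-2|i-j|}\le1/q$. For i = j it tends to infinity with q. Thus $(M_j^V)^{-1}\to\ell_j\ell_j^T$ as q → ∞.

After conjugation by $B_1^{1/2}$, the limit of stage j is $e^{-t_jY^{-1}}$, where $Y=B_1^{-1/2}M_jB_1^{-1/2}$. As L → ∞,

$$Y\longrightarrow\Lambda^{-1/2}M_j^V\Lambda^{-1/2}\oplus0 .$$

The function $s\mapsto e^{-t_j/s}$ extends continuously to [0,∞). The conjugated stage therefore tends to

$$e^{-t_j\Lambda^{1/2}(M_j^V)^{-1}\Lambda^{1/2}}\oplus0,$$

and the initial phase tends to $e^{-\zeta\Lambda}\oplus0$. Choosing q large, then L large, then ε small, we obtain an error factor less than δ from Lemma 1.

**The energy.** Rotate $\mathbb R^{n+2}$ so that N is diagonal. Take a one-row image made of n+2 consecutive pairs of pixels. The jump is u\* inside each pair and tends to infinity between pairs. Let $h_i^-$ and $h_i^+$ be the antisymmetric and symmetric unit vectors on pair i.

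Let $\tilde D$ be the diagonal matrix equal to $2\alpha\beta(u^*)/N_{ii}$ on pair i. Choose an invertible κ such that, in the basis $(h_i^-),(h_i^+)$,

$$\tilde D^{-1/2}\kappa^T\kappa\,\tilde D^{-1/2}=B\oplus\mathrm{diag}(2-A_{ii}).$$

After the same scaling, the edges contribute N ⊕ 0 both to the weighted least squares matrix and to $\sum_eN_e$. The scaled least squares matrix is thus $A\oplus\mathrm{diag}(2-A_{ii})$. Its diagonal entries in the pixel basis all equal 1, so $\tilde D$ is the true Jacobi diagonal. Its spectrum lies in (0,2), so the minimum is regular.

The antisymmetric modes follow the system just analysed. The symmetric modes are multiplied at each sweep by $A_{ii}-1$. This factor has modulus at most $1-1/(qm_1)$, independently of ε. For small ε these modes affect neither λ nor (6), which proves (b). ∎

## 4 Conclusion

Near a regular minimum, reweighting at every sweep costs at most a factor Γ(δ), up to rounding, against any other schedule, and this factor is exact. For restoration and optical flow, no fixed inner loop has a better local rate. The proof of (4) does not use the fact that D is diagonal. It applies equally to any symmetric preconditioner which depends smoothly on the weights and satisfies 2D ≻ A.

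The results count sweeps only, and they say nothing about which minimum a run selects. The extremal images depend on δ, are nearly degenerate, and have contrasts much larger than σ. We do not claim similar gains on natural images. We also leave open whether IRLS schedules alone can approach Γ(δ) when κ = I.

## A Proofs of the comparison bounds

We work in normalized coordinates. Proposition 1 is proved first. Theorem 1 then follows from a dissipation identity (Lemma 2) and the Cauchy–Schwarz inequality. Bounding displacement by dissipation is a standard device for gradient flows. Inequality (4) also has the same form as the refinement by O'Donnell and Venkateswaran [12] of Gao's union bound for products of projections [4].

**Proof of Proposition 1.** The checkerboard sign change conjugates J to −J, so the extreme eigenvalues of J are $\pm\lambda_J$. Since I − B = J + N with N ⪰ 0, the largest eigenvalue of I − B is at least $\lambda_J$, and the smallest is at least $-\lambda_J$. This proves the first assertions.

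Let $Q(t,j)=\sum_{i<m}t^{m-1-i}j^i$. Grouping consecutive terms writes Q as a sum of products $(t+j)t^aj^{2b}$, plus $j^{m-1}$ if m is odd. Thus Q is nondecreasing in t for t ≥ |j|. For each eigenvalue j of J,

$$\lambda^m-j^m=(\lambda-j)\,Q(\lambda,j)\le(\lambda-j)\,Q(1,j).$$

With $P=P_m(A)=Q(1,J)\succ0$, this reads $(\lambda^mI-J^m)P^{-1}\preceq\lambda I-J$.

Take x ≠ 0 with (J+N)x = λx, and put $y=P^{-1/2}x$. Since $x^TNx=x^T(\lambda I-J)x$, we get

$$y^T\big(J^m+P^{1/2}NP^{1/2}\big)y\ge\lambda^m\,y^Ty.$$

The symmetric matrix on the left is similar to $J^m+PN=I-PB$, which is the derivative of the IRLS step. ∎

Now fix a schedule of length k, and add a full refresh $E_k$ at the end. This does not change $x_k$. For 0 ≤ i ≤ k define

$$z_{e,i}=v_e^T(x_i-x_{\tau_e(i)}),\qquad d_i=-Bx_i-\sum_ez_{e,i}v_e .$$

Then $x_{i+1}=x_i+d_i$ for i < k, and $z_{e,0}=z_{e,k}=0$. Put $y_{e,i}=z_{e,i}+v_e^Td_i$ if $e\in E_{i+1}$, and $y_{e,i}=0$ otherwise. We have

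$$z_{e,i+1}+y_{e,i}=z_{e,i}+v_e^Td_i,\qquad z_{e,i+1}\,y_{e,i}=0.\tag{8}$$

**Lemma 2.** *Let $L_i=d_i^T(2I-A)d_i+\sum_ey_{e,i}^2$. Then*

$$\|x_0\|_B^2-\|x_k\|_B^2=\sum_{i<k}L_i.$$

*Proof.* Let $F_i=\|x_i\|_B^2+\sum_ez_{e,i}^2$. By (8),

$$F_{i+1}+\sum_ey_{e,i}^2=F_i+2d_i^T\Big(Bx_i+\sum_ez_{e,i}v_e\Big)+d_i^T(B+N)d_i=F_i-d_i^T(2I-A)d_i.$$

Summing over i gives the identity. ∎

**Proof of Theorem 1.** Since $L_i\ge0$, Lemma 2 gives R(𝒮) ≤ 1. For a chosen $x_0$, write $r=\|x_k\|_B/\|x_0\|_B$. Then r ≤ R(𝒮), and χ is decreasing, so it suffices to bound χ(r). We treat the two ends of the spectrum of I − B separately.

*The slow mode.* Suppose that each weight is computed at most k/m times, counting its initial computation. This always holds with m = 1. Put $\bar d=x_k-x_0$. Then $\sum_id_i=\bar d$. By (8), $\sum_iy_{e,i}=v_e^T\bar d$, and at most k/m terms of this sum are nonzero. The Cauchy–Schwarz inequality gives

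$$\sum_iL_i\ge\frac1k\,\bar d^{\,T}W\bar d,\qquad W=2I-A+mN=2I-B+(m-1)N.$$

Let η be the minimum of $x^TBx/x^TWx$. Let $x_0$ be a minimizer with $\|x_0\|_B=1$, so that $Bx_0=\eta Wx_0$. Then

$$\bar d^{\,T}W\bar d\ge\frac{(x_0^TW\bar d)^2}{x_0^TWx_0}=\frac{(x_0^TB\bar d)^2}{\eta}\ge\frac{(1-r)^2}{\eta}.$$

By Lemma 2, $1-r^2\ge(1-r)^2/(k\eta)$, and hence χ(r) ≤ kη.

Suppose that λ is an eigenvalue of I − B, with unit eigenvector x. Testing the quotient on x gives

$$\eta\le\frac{1-\lambda}{1+\lambda+(m-1)\,x^TNx}.$$

With m = 1 this proves (4) in that case. For pixelwise κ, Proposition 1 shows that the case applies. Since $x^TNx=\lambda-x^TJx\ge\lambda-\lambda_J$, we obtain (5).

*The alternating mode.* It remains to prove (4) when −λ is an eigenvalue of I − B. Let $x_0$ be a Euclidean unit vector with $Bx_0=(1+\lambda)x_0$. From (8),

$$d_{i+1}+d_i=(2I-A)d_i+\sum_ey_{e,i}v_e .$$

The Cauchy–Schwarz inequality gives

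$$\big(x_0^T(d_{i+1}+d_i)\big)^2\le x_0^T(2I-A+N)x_0\;L_i=(1-\lambda)L_i .$$

Since $d_0=-Bx_0$ and $d_k=-Bx_k$, the alternating sum telescopes:

$$\sum_{i<k}(-1)^ix_0^T(d_{i+1}+d_i)=-(1+\lambda)\big(1-(-1)^kx_0^Tx_k\big).$$

Moreover $|x_0^Tx_k|\le r$ and $\sum_iL_i=(1+\lambda)(1-r^2)$. Therefore

$$(1+\lambda)^2(1-r)^2\le k\,(1-\lambda)(1+\lambda)(1-r^2),$$

which gives χ(r) ≤ kχ(λ). This completes the proof of (4).

Finally, let R(𝒮) ≤ δ. The case λ = 0 is trivial. Otherwise,

$$\chi(\delta)\le k\,\chi(\lambda)=k\tanh\big(\tfrac12\ln(1/\lambda)\big)\le\tfrac k2\ln(1/\lambda),$$

so that $\lambda^{\Gamma(\delta)k}\le\delta$. ∎
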